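# Hindsight-Trained Linear Routing with Theoretical Guarantee on System Time and Weight Convergence in General Service Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic routing in an arbitrary open network of exponential servers with unknown arrival and service rates. Standard stabilizing rules can exceed the optimal mean system time by a factor proportional to the number of servers. We give an online algorithm that learns routing probabilities linear in a vector of virtual queue lengths. Its weights converge almost surely. After a training time polynomial in $\Lambda$, its expected backlog is within a factor $O(\log^2\Lambda)$ of the optimum over all policies. Here $\Lambda$ is the network size divided by the smaller of the normalized capacity slack and the least normalized rate. The guarantee holds for every topology and every load inside the capacity region. It has no additive term and makes no assumption on approximation error. We also give a version for multiclass networks. The proof shows that the linear response of a hindsight-optimal solution to the traffic is itself nearly a feasible control, and converts that response into online feedback.

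## I. Introduction

### A. Motivation

The purpose of dynamic routing is to keep system time low. In a network, the associated Markov decision process (MDP) has one unbounded coordinate for each queue, so a tractable controller must use an approximation. One then needs to know how much the approximation loses.

Wu, Yu, Zhang and Jin [1] study semi-gradient SARSA with linear function approximation on parallel servers. They address joint convergence of the traffic state and the weights, and assess the optimality gap by simulation. They leave general networks, approximation error and convergence rate open. We pursue the two questions behind that program:

1. Is there a policy of polynomial size that comes close to the optimal system time on every network and at every stabilizable load?
2. Can it be learned from one trajectory in polynomial time, with stable traffic and convergent weights?

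### B. Related Work

Optimal routing is understood in special cases, such as identical parallel servers [2] and two stations [3]. Exact control of closed multiclass networks is EXP-complete [4]. Backpressure stabilizes general networks [5], but accumulates long queues along long routes [6], [7].

Heavy-traffic analysis gives asymptotically optimal policies under complete resource pooling [8], [9], and numerical methods for more general networks [10]. The optimality results fix the network and send the load to one. Work on switches [11], [12] seeks the best scaling of the backlog in size and load. Linear programs give lower bounds on the optimal cost [13], and approximate dynamic programming gives guarantees in terms of the error of a chosen basis [14].

In reinforcement learning, [15] approaches the optimum by truncating the state space, at a cost exponential in the number of queues. The regret bound in [16] requires optimal policies for sampled models. Natural policy gradient [17] assumes control of the value-function error, zeroth-order search [18] optimizes within a given policy class, and [19] guarantees stability using a simulator. We know of no earlier polynomial-time method with a polylogarithmic ratio for general routing networks at a given load, even with known rates.

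Several ingredients below have precedents. Training on hindsight solutions is studied in [20], linear flow control in [21], and shadow queues in [6]. Lemma 2 is a form of the level-one inequality [22]. The correction of routing noise is related to the self-balancing walk [23]. Frame timetables are standard in packet routing [24].

### C. Methodology and Contribution

We replace the temporal-difference update of [1] by averaging. For each past block of traffic, a linear program finds the best fractional routing in hindsight. The algorithm averages the correlations between these decisions and the traffic at geometrically spaced time scales.

Queue lengths and routing flows are nonnegative. This forces their correlations with the traffic to be small compared with their means, up to a logarithmic factor. A telescoping identity then turns the correlations, which involve the future, into a causal feedback rule with a quadratic Lyapunov function. Feedback costs a polylogarithmic number of jobs per controlled buffer, so we use it only at servers with substantial load. The other servers follow timetables.

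The contributions are:

1. An $O(\log^2\Lambda)$ approximation of the optimal mean system time in arbitrary routing networks.
2. An online algorithm that attains it after polynomial training, with almost surely convergent weights.
3. An extension to joint routing and scheduling with several job classes per server.

Section II gives the model and the algorithm. Section III states and proves the main result. Section IV compares it with two benchmarks, and Section V concludes.

## II. Modeling and Formulation

### A. System modeling

The network has $N$ buffers, at least one Poisson source, and exponential servers that may idle and preempt. Every buffer belongs to one server, and every server has between $1$ and $D$ buffers. We call the sources and servers *clocks*, and index them by $k=1,\dots,K$.

Clock $k$ has a finite action set $\mathcal A_k$, and $\mathcal A$ is the disjoint union of these sets. Action $a$ moves a job from $a^-$ to $a^+$, where index $0$ denotes the outside. Its displacement is $d_a=e_{a^+}-e_{a^-}$, where $e_i$ is a unit vector and $e_0=0$.

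- An action of a source has $a^-=0\ne a^+$.
- A server has one idle action, with $a^-=a^+=0$. Its other actions take a job from one of its buffers to a different buffer or to the outside.

The action sets specify the topology, which may contain cycles.

We uniformize the system. A source rings at its arrival rate, and a server rings at the largest service rate of its buffers. Let $p_k>0$ be these rates, normalized to sum to one. Let $s_a\in(0,1]$ be the service rate of buffer $a^-$ divided by the ring rate of its server, with $s_a=1$ for source and idle actions. Put $v_a=s_ad_a$ and $R=1/\min_as_a$.

At epoch $t$, clock $\omega_t\sim p$ rings and the controller chooses $a_t\in\mathcal A_{\omega_t}$. The action *succeeds* if $U_t\le s_{a_t}$, where $U_t$ is uniform on $[0,1]$. All $\omega_t$ and $U_t$ are independent. Starting from $x_0=0$,
$$x_{t+1}=x_t+\mathbb I\{U_t\le s_{a_t}\}d_{a_t},$$
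except that an action on an empty buffer is *blocked* and leaves the state unchanged. The controller observes every ring and every success; a server with no real job to process runs a dummy job.

A *routing network* has one buffer per server, so $D=R=1$. The parallel system of [1] is an example. The capacity slack is
$$\varepsilon=\max\Big\{\varepsilon':\ \exists f\ge0,\ \sum_{a\in\mathcal A_k}f_a=p_k\ \ \forall k,\ \ \sum_af_av_a\le-\varepsilon'\mathbf 1\Big\}.$$
For the parallel system, $\varepsilon>0$ means $\lambda<\sum_n\mu_n$.

**Assumption 1.** We have $\varepsilon>0$. The algorithm knows the action sets, the ratios $s_a$, and an integer
$$\Lambda\ge \frac{C_0R\,(N+|\mathcal A|)}{\min\{\varepsilon,\min_kp_k\}}.$$

The algorithm does not know $p$. We write $L=\ln\Lambda$. The letters $C,c$ denote absolute constants that do not depend on $C_0$. The absolute constant $C_0$ is large enough that inequalities such as $CL^2\le\Lambda$ hold.

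### B. MDP formulation

An admissible policy chooses $a_t$ from the past, the current ring $\omega_t$, and private randomness. It may know $p$. The optimal cost is
$$J^*=\inf_{\text{policies}}\ \liminf_{t\to\infty}\frac1t\sum_{r<t}\mathsf E\|x_r\|_1 .$$
By Little's law, a ratio of mean backlogs is also a ratio of mean system times.

### C. Learning algorithm

Set
$$\gamma=\Lambda^{-12},\quad\delta=\Lambda^{-13},\quad T=\Lambda^{18},\quad H=\Lambda^{130},\quad\kappa=10^{10}RL^2 .$$
These values are not optimized. Let $j_0$ and $m$ be the least integers with $4^{j_0}\ge L$ and $4^m\ge T$. Draw $\theta$ once, uniformly from $[1/(100R),1/(50R)]$.

Training uses consecutive *blocks* of $H$ epochs, and control uses consecutive *cycles* of $T$ epochs. We define the weights using exact expectations and call them *ideal*. The algorithm replaces each expectation, including $p_k$, by its average over the completed blocks. Hats denote these empirical versions.

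**1) Hindsight problem.** Relabel the rings of a completed block as $\omega_0,\dots,\omega_{H-1}$, and let $n_k$ count the rings of clock $k$. Choose probability vectors $\alpha_t$ supported on $\mathcal A_{\omega_t}$, subject to $\bar x_0=0$ and
$$\bar x_{t+1}=\bar x_t+\sum_a\alpha_{t,a}v_a+\gamma\mathbf 1,\qquad \sum_{a:\,a^-=i}s_a\alpha_{t,a}\le\bar x_{t,i}\quad(1\le i\le N). \tag{1}$$
For a server $k$, let $h_k$ be $H^{-1}$ times the total weight given to its non-idle actions. Minimize
$$\frac1H\sum_{t<H}\|\bar x_t\|_1+\sum_{\text{servers }k}\frac{Hh_k}{\max\{n_k,1\}}. \tag{2}$$
This is a feasible linear program. All ties, here and in Step 2, are broken by fixed rules. Put $\rho_k=\mathsf Eh_k/p_k$. Let $\tau$ be an independent uniform index in $\{0,\dots,H-1\}$.

**2) Links.** A server and its buffers are *heavy* if $\hat\rho_k>\theta$, and *light* otherwise. Let $N_h$ be the number of heavy buffers. The expectations below are taken with the heavy set held fixed.

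A *path* is a possibly empty sequence of moves through distinct light buffers that ends at a heavy buffer or outside. Since $\varepsilon>0$, the outside is reachable from every buffer. We can therefore fix a default path from each light buffer.

A *link* $\ell=(a,i)$ consists of a non-idle action $a$ of a source or heavy server, and the endpoint $i$ of some path from $a^+$. Put $d_\ell=e_i-e_{a^-}$, $s_\ell=s_a$ and $v_\ell=s_\ell d_\ell$. These vectors lie in $\mathbb R^{N_h}$. Each server also has an idle link with $d_\ell=0$ and $s_\ell=1$. It is the only link of a light server. Let $\mathcal L_k$ be the set of links of clock $k$, and let $V$ have columns $v_\ell$. There are at most $\Lambda^2$ links.

A solution of (1) is a flow in an acyclic time-expanded graph. Decompose it into weighted trajectories, called *parcels*. Delete the parcels created by the input $\gamma$ at light buffers, and replace their service by idling. Extend parcels that end the block in light buffers along default paths. Erase loops from each passage through light buffers.

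For $\ell=(a,i)$, let $s_\ell X_{t,\ell}$ be the mass moved by $a$ at time $t$ whose passage ends at $i$. Give the remaining weight to the idle link of the ringing clock. Let $q_{t,i}$ be the mass in, or on its way to, heavy buffer $i$. Then $X_t\ge0$, $q_t\ge0$, $q_0=0$, and
$$\sum_{\ell\in\mathcal L_k}X_{t,\ell}=\mathbb I\{\omega_t=k\},\qquad q_{t+1}=q_t+VX_t+\gamma\mathbf 1,\qquad\|q_t\|_1\le\|\bar x_t\|_1\le2H. \tag{3}$$

**3) Weights.** For $\ell\in\mathcal L_k$, put
$$\bar f_\ell=\mathsf EX_{\tau,\ell},\qquad f_\ell=(1-\delta)\bar f_\ell+\delta\,\frac{p_k}{|\mathcal L_k|}. \tag{4}$$
Thus $f_\ell\ge\Lambda^{-16}$ and $\sum_{\ell\in\mathcal L_k}f_\ell=p_k$. To define the *path law* of $\ell$, divide the first term of (4) among paths as the parcels do, give the second term to one fixed path of $\ell$, and normalize.

Form disjoint *groups* of links. The links of each heavy server form a group. The source links ending at a given heavy buffer, if there are any, form a group. There are at most $2N_h$ groups, and ungrouped links have $v_\ell=0$. For a group $g$, define
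$$P_g=\sum_{\ell\in g}f_\ell,\qquad c_g(k)=\frac1{p_k}\sum_{\ell\in g\cap\mathcal L_k}f_\ell ,$$
$$Z^{gj}_t=\sum_{|u|\le\Lambda^{35}}\big(1-4^{-j}P_g|u|\big)^+\big(c_g(\omega_{t+u})-P_g\big),$$
where indices of $\omega$ are read modulo $H$. The feature $Z^{gj}_t$ is the excess traffic of group $g$ near time $t$, on the time scale $4^j/P_g\le4\Lambda^{34}$. Set
$$\phi^{gj}_\ell=\begin{cases}f_\ell\,\mathbb I\{\ell\in g\}/P_g,&0\le j<j_0,\\ \bar f_\ell+\mathsf E[X_{\tau,\ell}Z^{gj}_\tau]/P_g,&j_0\le j\le m,\end{cases}\qquad b^{gj}=V\phi^{gj}.$$
Finally, define
$$S=I+\sum_{g,j}4^jb^{gj}(b^{gj})^\top,\qquad w_\ell=\kappa^{-1}S^{-1}Y_\ell,$$
$$Y_\ell=\frac12\sum_g\sum_{j<m}P_g\big(\phi_\ell^{g,j+1}-\phi_\ell^{gj}\big)\big(b^{gj}+b^{g,j+1}\big)-\frac{f_\ell}2\big(v_\ell-b^{g(\ell),0}\big). \tag{5}$$
Here $g(\ell)$ is the group of $\ell$, and the last term is omitted for ungrouped links. The weights are $(f,w)$.

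**4) Policy.** At the start of each cycle, refresh all estimates and reset a virtual queue vector $y\in\mathbb R^{N_h}$ to zero. When clock $k$ rings, draw $\ell\in\mathcal L_k$ and update $y$ by
$$\pi(\ell\mid k,y)\propto(f_\ell+w_\ell^\top y)^+,\qquad y\leftarrow y+\mathbb I\{U_t\le s_\ell\}d_\ell-Vf. \tag{6}$$
A source or heavy server executes the action of $\ell$. If a non-idle action succeeds, whether blocked or not, it creates a *token* with a path drawn from the path law of $\ell$.

Light servers move the tokens. Server $k$ divides the cycle into frames of $W_k=\lceil20L/(\theta\hat p_k)\rceil$ epochs. Suppose a token is created at epoch $t$ and its path uses servers $k_1,k_2,\dots$. Put $t_0=t+1$ and $t_r=t_{r-1}+2W_{k_r}$. Its $r$th move is booked in the first frame of $k_r$ starting at or after $t_{r-1}$. That frame ends by $t_r$.

At each of its rings, a light server attempts an unfinished move booked in the current frame, and idles if there is none. A successful move advances the token, together with a real job if the buffer contains one. If a frame ends with an unfinished move, the frame *fails* and that token is discarded.

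To clear stranded jobs, one *extra token* is created every $\Lambda^{13}$ epochs, with a uniformly random phase in each cycle. Extra tokens start at the light buffers in turn and follow default paths. All tokens are discarded at the end of a cycle. Whenever an empirical formula is undefined, the controller may act arbitrarily.

## III. Joint Convergence and Near-Optimality Guarantee

**Theorem 1.** *Under Assumption 1, the following hold.*

1. *The learned weights $(\hat f,\hat w)$ converge almost surely.*
2. *For every $t\ge\Lambda^c$,*
$$\mathsf E\|x_t\|_1\le CR\log^2\!\Lambda\,\big(J^*+\min\{N,\,DRJ^*\}\big). \tag{7}$$
*In particular $\sup_t\mathsf E\|x_t\|_1<\infty$, and in every routing network*
$$\mathsf E\|x_t\|_1\le C\log^2\!\Lambda\cdot J^*\qquad(t\ge\Lambda^c).$$
3. *Training on $\Lambda^c$ observed or simulated epochs takes $\Lambda^{O(1)}$ operations. With probability at least $1-e^{-\Lambda}$, the resulting fixed policy, started empty, satisfies (7) for all $t\ge0$. It uses $\Lambda^{O(1)}$ operations per epoch.*

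The proof has three steps. First, Lemmas 1–3 bound the hindsight solution and its correlations with the traffic. Second, Lemmas 4 and 5 show that the ideal weights keep $y$ small. Third, Lemma 6 bounds the input to every real buffer during a cycle. Lemmas 2–5 concern ideal quantities and hold for any fixed heavy set.

### A. Cost and Linear Response of the Hindsight Solution

**Lemma 1.** *We have $\Lambda^{-1}\le J^*\le\Lambda$ and*
$$\mathsf E\|\bar x_\tau\|_1\le8J^*,\qquad\sum_k\rho_k\le17J^*,\qquad \mathsf E\|\bar x_H\|_1/H\le\Lambda^{-64}.$$

*Proof.* The network is nonempty after each arrival, so $J^*\ge\min_kp_k\ge\Lambda^{-1}$.

Consider the rule that minimizes $x^\top v_a$ among the actions of the ringing clock, excluding those whose origin buffer holds less than one unit. An excluded action has $x^\top v_a>-1$, while idling has value zero. Hence the expected chosen value is at most $1-\varepsilon\|x\|_1$. Allow an additional input of at most $\varepsilon/2$ per buffer and epoch. Since $N\varepsilon\le1$, increments have squared norm at most $4$. The drift of $\|x\|_2^2$ is then at most $6-\varepsilon\|x\|_1$. Starting empty, the average expected backlog over any horizon is at most $6/\varepsilon$. This applies both to the real network and to the fractional dynamics (1). In particular, $J^*\le\Lambda$.

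Next take an admissible policy of cost less than $2J^*$. Some block has average expected backlog at most $2J^*$. Repeat the actions of that block from the empty state, replacing blocked actions by idling. Common actions and outcomes preserve the coordinatewise order of states, so the cost does not increase.

Since $\omega_t$ is independent of $x_t$, server $k$ acts at epoch $t$ with probability at most $p_k$ times the probability that it holds a job. This policy therefore has $\sum_k\mathsf Eh_k/p_k\le2J^*$. Its conditional expectation given the rings of the block satisfies (1) with input $0$ in place of $\gamma$.

Except with probability $\Lambda^{-3}$, every $n_k$ is within a factor two of $Hp_k$. The quantities $\sum_kh_k/p_k$ and $\sum_kHh_k/\max\{n_k,1\}$ are both at most $\Lambda$. Thus the expectation of either is at most twice that of the other, plus $\Lambda^{-2}$.

Mix the last solution, with weight $1-\Lambda^{-2}$, and the drift rule run with input $\Lambda^2\gamma\le\varepsilon/2$, with weight $\Lambda^{-2}$. The mixture satisfies (1). Its expected objective is at most
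$$2J^*+4J^*+\Lambda^{-2}+\Lambda^{-2}(6/\varepsilon+K)\le8J^*.$$
The first two displayed claims follow.

Finally, $\|\bar x_t\|_1$ grows by at most $2$ per epoch, so $\sum_{t<H}\|\bar x_t\|_1\ge((\|\bar x_H\|_1-2)^+)^2/4$. Hence $\mathsf E\|\bar x_H\|_1\le2+2\sqrt{8HJ^*}\le\Lambda^{66}$. $\square$

The next lemma allows any dependence of $X$ on the block, including dependence on the future.

**Lemma 2.** *For $j_0\le j\le m$, let*
$$G_{gj}=\sum_u\eta_{gj}(u)\big(c_g(\omega_{\tau+u})-P_g\big),\qquad|\eta_{gj}(u)|\le2^{-j}\,\mathbb I\{|u|\le4^j/P_g+1\},$$
*with deterministic $\eta_{gj}$. Every random variable $0\le X\le2H$ satisfies*
$$\Big(\sum_{g,\,j\ge j_0}\big(\mathsf E[XG_{gj}]\big)^2\Big)^{1/2}\le450\sqrt L\,\mathsf EX+\Lambda^{-17}.$$

*Proof.* Fix a unit vector $z$. Put $G=\sum z_{gj}G_{gj}$ and $\eta_g=\sum_jz_{gj}\eta_{gj}$. Given $\tau$, the variable $G$ is the centered sum of the independent terms $\sum_gc_g(\omega_{\tau+u})\eta_g(u)$.

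We have $\sum_gc_g(k)\le1$ and, by Cauchy–Schwarz, $|\eta_g(u)|\le\sqrt{4/(3L)}$. Each centered term is therefore at most $3/\sqrt L$ in absolute value. The support of $\eta_{gj}$ has at most $5\cdot4^j/P_g$ points. Jensen's inequality and $\mathsf Ec_g(\omega_t)=P_g$ give
$$\operatorname{Var}G\le\sum_gP_g\sum_u\eta_g(u)^2\le5\sum_g\sum_{j,j'}|z_{gj}z_{gj'}|\,2^{-|j-j'|}\le15 .$$
Using $e^r\le1+r+r^2$ for $|r|\le1$, we get $\mathsf Ee^{G\sqrt L/3}\le\Lambda^2$. Consequently $\mathsf E(G-450\sqrt L)^+\le\Lambda^{-148}$. Since $X\ge0$,
$$\mathsf E[XG]\le450\sqrt L\,\mathsf EX+2H\Lambda^{-148}.$$
Taking the supremum over $z$ proves the claim. $\square$

**Lemma 3.** *The sum $\sum_{\ell\in\mathcal L_k}\phi^{gj}_\ell$ does not depend on $j$. Moreover, $Vf\le-(\gamma/2)\mathbf 1$ and*
$$\Big(\sum_{g,j}4^{-j}P_g^2(\phi_\ell^{gj})^2\Big)^{1/2}\le500\sqrt L\,f_\ell, \tag{8}$$
$$\sum_{\text{heavy }i}\sqrt{S_{ii}}\le C\sqrt L\,(J^*+N_h). \tag{9}$$

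*Proof.* For $j<j_0$ the sum equals $p_kc_g(k)/P_g$. For $j\ge j_0$, equation (3) and independence of the rings give
$$p_k+\frac{\mathsf E[\mathbb I\{\omega_\tau=k\}Z^{gj}_\tau]}{P_g}=p_k+\frac{p_k(c_g(k)-P_g)}{P_g},$$
which is the same number. Also $V\bar f=\mathsf Eq_H/H-\gamma\mathbf 1$. The bound on $Vf$ follows from Lemma 1 and (4).

For (8), apply Lemma 2 with $X=X_{\tau,\ell}$ and $G_{gj}=2^{-j}Z^{gj}_\tau$. The levels $j<j_0$ contribute at most $2f_\ell$. The terms $\bar f_\ell$ at the other levels contribute at most $2\bar f_\ell$. The total is at most $2f_\ell+(2+450\sqrt L)\bar f_\ell+\Lambda^{-17}\le500\sqrt Lf_\ell$.

For (9), we may assume $N_h\ge1$. Let $j\ge j_0$. Equation (3), the identity $\mathsf EZ_t^{gj}=0$, and summation by parts give
$$b^{gj}=\frac{\mathsf E[q_\tau(Z^{gj}_{\tau-1}-Z^{gj}_\tau)]}{P_g}+r^{gj},\qquad r^{gj}=V\bar f+\frac{\mathsf E[q_HZ^{gj}_{H-1}]}{HP_g}.$$
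The triangular kernel in $Z^{gj}$ has slope $4^{-j}P_g$. Lemma 2 therefore applies to $X=q_{\tau,i}$ and $G_{gj}=2^j(Z^{gj}_{\tau-1}-Z^{gj}_\tau)/P_g$. So the first terms contribute at most $450\sqrt L\,\mathsf Eq_{\tau,i}+\Lambda^{-17}$ to $\sqrt{S_{ii}}$, and $\sum_i\mathsf Eq_{\tau,i}\le8J^*$.

Since $|Z^{gj}_t|\le\Lambda^{35}$ and $P_g\ge\Lambda^{-16}$, Lemma 1 gives $\|r^{gj}\|_1\le\Lambda^{-11}$. As $\sum_{j\le m}2^j\le4\Lambda^9$, the remainders contribute at most $1$ to (9).

For $j<j_0$, the vector $b^{gj}$ is an average of vectors $v_\ell$, so $\|b^{gj}\|_1\le2$. These levels contribute at most $8\sqrt LN_h$. The identity matrix contributes at most $N_h$. $\square$

### B. Stochastic Boundedness of the Virtual Queues

Write $\|z\|_S=(z^\top Sz)^{1/2}$, and put
$$\Gamma=\sum_\ell f_\ell v_\ell v_\ell^\top,\qquad A=\sum_\ell v_\ell w_\ell^\top,\qquad F=I+A,\qquad\zeta=2000\sqrt L/\kappa .$$

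**Lemma 4.** *We have $\sum_{\ell\in\mathcal L_k}w_\ell=0$ for every $k$, $\|w_\ell\|_S\le\zeta f_\ell$ for every $\ell$, and*
$$FSF^\top\preceq(1+1/T)S-\Gamma/(2\kappa). \tag{10}$$

*Proof.* The first term of (5) sums to zero over $\mathcal L_k$ by Lemma 3. The second term vanishes for source links, because all links in a source group have the same $v_\ell$. It sums to zero at a heavy server, because $b^{g0}$ is the $f$-weighted mean of $v_\ell$ over $g$.

Let $\|z\|_S\le1$. Cauchy–Schwarz and (8) bound the inner product of $z$ with the first term of (5) by $3\cdot500\sqrt Lf_\ell$. Since $S\succeq I$, the second term contributes at most $\sqrt2f_\ell$. Thus $\|S^{-1}Y_\ell\|_S\le2000\sqrt Lf_\ell$.

In $\sum_\ell(v_\ell Y_\ell^\top+Y_\ell v_\ell^\top)$, the first term of (5) telescopes to
$$\sum_gP_g\big[b^{gm}(b^{gm})^\top-b^{g0}(b^{g0})^\top\big].$$
The second term gives $-\Gamma+\sum_gP_gb^{g0}(b^{g0})^\top$. Therefore
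$$\kappa(AS+SA^\top)=-\Gamma+\sum_gP_gb^{gm}(b^{gm})^\top\preceq-\Gamma+S/T .$$
Finally, $\sum_\ell f_\ell=1$ implies $\|A^\top z\|_S\le\zeta\sum_\ell f_\ell|z^\top v_\ell|\le\zeta(z^\top\Gamma z)^{1/2}$. Hence $ASA^\top\preceq\zeta^2\Gamma\preceq\Gamma/(2\kappa)$, and (10) follows. $\square$

**Lemma 5.** *Run (6) for one cycle with the ideal weights, and let $M=40\sqrt{R\kappa L}=4\cdot10^6RL^{3/2}$. With probability at least $1-\Lambda^{-43}$,*
$$|w_\ell^\top y_t|\le f_\ell\quad\text{and}\quad|y_{t,i}|\le M\sqrt{S_{ii}}\qquad\text{for all }\ell,\ i,\ t\le T.$$

*Proof.* Let $\sigma$ be the first time at which $|w_\ell^\top y_t|>f_\ell$ for some $\ell$. Before $\sigma$, Lemma 4 shows that link $\ell$ is drawn with conditional probability $f_\ell+w_\ell^\top y_t\le2f_\ell$. Thus
$$y_{t+1}=Fy_t+\xi_t,$$
where $\xi_t$ is a martingale difference with $\|\xi_t\|_2\le2\sqrt2$ and conditional covariance at most $2R\Gamma$. Define $\tilde y_t=\sum_{r<t}F^{t-1-r}\xi_r\mathbb I\{r<\sigma\}$. It equals $y_t$ for $t\le\sigma$.

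Let $\|z\|_S=1$ and $z_r=(F^\top)^rz$. Iterating and summing (10) gives
$$\|z_r\|_S^2\le e\quad(r\le T),\qquad\sum_{r<T}z_r^\top\Gamma z_r\le2e\kappa .$$
For fixed $t\le T$, the variable $z^\top\tilde y_t$ is therefore a sum of martingale differences bounded by $5$, with total conditional variance at most $11R\kappa$.

Freedman's inequality [25] states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $M$ with probability at most $\exp(-M^2/(2v+2bM/3))$. It gives $\mathsf P(|z^\top\tilde y_t|>M)\le2\Lambda^{-64}$.

Take a union bound over $t$ and the directions $e_i$ and $w_\ell$. Since $M\zeta=0.8$, on the resulting event $|w_\ell^\top\tilde y_t|<f_\ell$ throughout. Hence $\sigma>T$. $\square$

### C. Traffic During One Cycle

The weights and loads depend on the averages of the block statistics
$$n_k/H,\qquad h_k,\qquad\|\bar x_H\|_1/H,\qquad\frac1H\sum_tX_{t,\ell}\,\mathbb I\{\omega_{t+u}=k\}\quad(|u|\le\Lambda^{35}).$$
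Call the training *accurate* if, for every possible heavy set, all these averages are within $\Lambda^{-c_1}$ of their means. Here $c_1$ is a sufficiently large absolute constant. Accurate training gives $\rho_k\ge1/(200R)$ at each heavy server. By Lemma 1,
$$N_h\le\min\{N,\,3400DRJ^*\}. \tag{11}$$

Define the offered net input to buffer $i$, including blocked moves, by
$$\Delta_i(r,t)=\sum_{u=r}^{t-1}\mathbb I\{U_u\le s_{a_u}\}(d_{a_u})_i .$$

**Lemma 6.** *Condition on the past at the start of a cycle with accurate training, and count time from that start. There are an event $\mathcal G$ of probability at least $1-\Lambda^{-40}$ and random variables $B_i(t)\in[0,\Lambda^3]$, zero outside $\mathcal G$, with the following properties. On $\mathcal G$, for all buffers $i$ and all $0\le r\le t\le T$,*
$$\Delta_i(r,t)\le B_i(t),\qquad\Delta_i(0,T)\le-\Lambda^3-1 .$$
*Moreover, $\sum_i\mathsf EB_i(t)\le CRL^2(J^*+N_h)$.*

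*Proof.* **Reduction to ideal weights.** The weights are formed from the statistics by a bounded number of layers of sums, products, positive parts, divisions and one matrix inversion. The numbers and sizes of the terms are polynomial in $\Lambda$. Divisors are at least $\Lambda^{-16}/2$, and $S\succeq I$. The error in the weights is thus at most $\Lambda^{C-c_1}$.

For ideal weights, the normalizer in (6) is at least $p_k$, and $\|y\|_2\le3T$. For large $c_1$, we can therefore couple the cycle, except with probability $\Lambda^{-41}$, to one that uses the ideal weights. We keep the empirical heavy set, frames and path laws, and analyze this second cycle.

**Light servers.** Let $\nu_k$ be the sum over links of $f_\ell s_\ell$ times the mean number of moves at light server $k$ under the path law of $\ell$. Parcel passages contribute at most $\hat h_k$. Their extensions contribute at most $N$ times the average of $\|\bar x_H\|_1/H$. The fixed paths in (4) contribute at most $\delta N$. Allowing for the estimation error,
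$$\nu_k\le p_k\rho_k+\Lambda^{-10}\le2\theta p_k . \tag{12}$$
Every timetable lasts at most $2N\max_kW_k\le\Lambda^2$ epochs.

We count ordinary tokens created before the time $\sigma$ of Lemma 5. At most one is created per epoch, and link $\ell$ creates one with conditional probability at most $2f_\ell s_\ell$. We use the following Chernoff bound: a sum of adapted indicators whose conditional means total at most $b$ reaches a level $a\ge6b$ with probability at most $2^{-a}$.

Fix a complete frame of server $k$, and put $\mu=W_kp_k/R\ge900L$. For a given path and a given move at $k$, at most $W_k$ creation epochs lead to a booking in this frame. A token books the frame at most once. By (12), the conditional means of the ordinary bookings total at most $2\nu_kW_k\le0.08\mu$. There is at most one extra booking.

The number of epochs in the frame with $\omega_t=k$ and $U_t\le1/R$ is binomial with mean $\mu$. Each such epoch completes a move if one is pending. Comparing both counts with $\mu/2$ bounds the failure probability by
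$$2^{-0.48\mu}+e^{-\mu/8}\le\Lambda^{-100}.$$

For an endpoint $i$, heavy or outside, let $I_i(t)$ count the ordinary tokens bound for $i$ whose timetables are running at time $t$. Their conditional means total at most $m_i$, where $m_i$ is the sum over links ending at $i$ of $2f_\ell s_\ell$ times the mean timetable length. By (12) and Lemma 1,
$$\sum_im_i=4\sum_k\nu_kW_k\le CRLJ^*. \tag{13}$$
Also $\mathsf P(I_i(t)\ge6m_i+100L)\le\Lambda^{-69}$.

Let $\mathcal G$ be the event that the coupling succeeds, the conclusion of Lemma 5 holds, no frame fails, and $I_i(t)<6m_i+100L$ throughout. A union bound gives the stated probability. On $\mathcal G$, every token keeps its timetable.

**Heavy buffers.** The vector $y$ counts a token at its endpoint when it is created, whereas $\Delta_i$ counts it on delivery. At most $2+(t-r)\Lambda^{-13}$ extra tokens are delivered in $[r,t)$. Since $Vf\le-(\gamma/2)\mathbf 1$,
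$$\Delta_i(r,t)\le y_{t,i}-y_{r,i}+I_i(r)+2-\gamma(t-r)/4 .$$
On $\mathcal G$, take $B_i(t)=2M\sqrt{S_{ii}}+6m_i+100L+2$. By (9) and (13), these numbers sum to at most $CRL^2(J^*+N_h)\le\Lambda^3$. The whole-cycle bound follows from $\gamma T=\Lambda^6$.

**Light buffers.** Here $\Delta_i(r,t)$ is the change in the number of tokens at $i$, minus the number of extra tokens created there. On $\mathcal G$, take $B_i(t)$ to be the number of tokens at $i$. It is at most $\Lambda^2+1$. At least $\Lambda^4$ extra tokens start at $i$ during the cycle, which gives the whole-cycle bound.

By the random phase, an extra token is in transit at a given time with probability at most $2\Lambda^{-11}$. Together with (13) and $J^*\ge\Lambda^{-1}$, this bounds the expected sum over light buffers by $CRLJ^*$. $\square$

### D. Proof of Theorem 1

**Weights.** The rings do not depend on the actions. For each heavy set, the block statistics are therefore i.i.d. and bounded, and their averages converge almost surely. Almost surely $\theta$ differs from every $\rho_k$, so the heavy set is eventually constant. By continuity, the learned weights converge to the ideal weights for that set.

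**Backlog.** There are at most $2^K\Lambda^C$ statistics, each in $[0,2]$. By Hoeffding's inequality, training on $n$ blocks is inaccurate with probability at most
$$2^{K+1}\Lambda^C\exp(-n\Lambda^{-2c_1}/2). \tag{14}$$
Let $t\ge\Lambda^c$, and let $t_0$ be the first cycle start at or after $\sqrt t$. For large $c$, all cycles starting in $[t_0,t]$ have accurate training, except with probability $t^{-2}$. Since $\|x_t\|_1\le t$, the exception contributes at most $1/t\le J^*$ to the expectation.

Call a cycle *bad* if its training is accurate and $\mathcal G$ fails. Each cycle is bad with conditional probability at most $\beta=\Lambda^{-40}$. The bad indicators are thus dominated by independent Bernoulli$(\beta)$ variables. Label these $\chi_0,\chi_1,\dots$ backward from the current cycle. Set $B_i=0$ in cycles with inaccurate training.

Blocking can only remove an arrival to a buffer or prevent service when it is empty. Hence $x_{u+1,i}\le(x_{u,i}+\Delta_i(u,u+1))^+$, and
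$$x_{t,i}\le\max\Big\{t_0+\Delta_i(t_0,t),\ \max_{t_0\le r\le t}\Delta_i(r,t)\Big\}.$$
Apply Lemma 6 to the cycles meeting $[r,t)$. A complete good cycle contributes at most $-\Lambda^3-1$, and a partial good cycle at most $\Lambda^3$. A bad cycle exceeds the corresponding bound by at most $2T$. The interval $[t_0,t)$ contains at least $t_0$ complete cycles, which absorbs the initial term. Thus, when all these cycles have accurate training,
$$x_{t,i}\le B_i^{\rm cur}+B_i^{\rm prev}+2T(\chi_0+\chi_1)+\sup_{n\ge1}\sum_{r=2}^n(2T\chi_r-1).$$
Here $B_i^{\rm cur}$ is evaluated at the present time, and $B_i^{\rm prev}$ at the end of the previous cycle.

Kingman's bound [26] states that a random walk started at zero, with step mean $-a<0$ and step variance $v$, has expected supremum at most $v/(2a)$. The last two terms therefore have expectation at most $8T^2\beta=8\Lambda^{-4}$. Summing over $i$ and using Lemma 6, (11) and $J^*\ge\Lambda^{-1}$ proves (7). For earlier times, $\|x_t\|_1\le t\le\Lambda^c$.

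**Computation.** The linear programs, flow decompositions and weight formulas have polynomial size. By (14), training on $\Lambda^c$ epochs is accurate with probability at least $1-e^{-\Lambda}$. The resulting path laws have polynomial support. For the fixed policy, the backlog argument applies with $t_0=0$. $\square$

## IV. Comparison with Benchmarks

In both examples below, $\Lambda$ can be taken polynomial in $N$. Theorem 1 then gives a ratio $O(\log^2N)$, while the benchmark has ratio $\Omega(N)$.

**Join the shortest queue.** Take parallel servers with arrival rate $1/2$. One server has rate $1$, and the other $N-1$ have rate $N^{-2}$. Using only the fast server shows that $J^*\le1$.

Under the shortest-queue rule, the slow servers have total throughput at most $1/N$. So the fast server is busy with stationary probability at least $1/2-1/N$. When it is busy and a slow server is empty, an arrival goes to a slow server. That event therefore has probability at most $2/N$. All slow servers are thus busy with probability at least $1/2-3/N$, and the mean backlog is $\Omega(N)$.

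**Backpressure.** As in [6], [7], take $N$ unit-rate servers in series, with arrival rate $3/4$. Non-idling service gives $J^*\le3N$.

Backpressure serves buffer $i$ when $x_i>x_{i+1}$, where $x_{N+1}=0$. It preserves $x_i-x_{i+1}\ge-1$, and flow balance gives $\mathsf P(x_i>x_{i+1})=3/4$ in steady state. Hence $\mathsf E[x_i-x_{i+1}]\ge1/2$, and the mean backlog is at least $N^2/4$.

## V. Conclusions

Linear feedback at loaded servers, with timetables at the others, attains the optimal mean system time within a squared logarithm on every routing network inside its capacity region. The policy can be learned from one trajectory in time polynomial in $\Lambda$, with convergent weights and stable traffic.

The result has several limits. The constants and exponents are far too large for direct use. The ratio grows with $\log(1/\varepsilon)$, so it is not constant in the heavy-traffic limit. In multiclass networks it also depends on $R$, and either depends on $D$ or carries an additive term. The theorem makes no claim about SARSA. It remains open whether these dependences can be removed, and whether a temporal-difference update can reach the same guarantee.
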